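# A Direct Proof of the Variance Guarantee in Personalized Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits the main theorem of Guo, Zhang, Zhou, Cao and Guo on personalized influence maximization. The theorem concerns the probability that an independent cascade on a finite network activates a non-seed target $w$. It states that a random function computed from a cascade without $w$ estimates this probability without bias, and with smaller variance than the activation indicator. We give a proof that uses only the definition of the cascade. A run that misses $w$ is a run of the network without $w$ together with some failed attempts, and summing over these runs gives the mean. One more line gives the variance. No live-edge graph, path argument or conditional expectation is needed. The variance inequality is not always strict, as it was originally stated to be, and we determine exactly when it is. In particular, it is strict if $w$ is activated with positive probability and no edge into $w$ has probability one.

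**Categories and Subject Descriptors:** G.3 [Probability and Statistics]

**Keywords:** Influence Maximization; Independent Cascade; Variance Reduction

## 1. INTRODUCTION

Influence maximization asks for a few seed users whose influence spreads widely in a social network [2]. In the personalized version of Guo et al. [1], the seed set $U$ should instead maximize the probability $R_w(U)$ of activating one user $w$. Their greedy algorithms evaluate this probability by simulation. They run a cascade $Y$ in the network without $w$ and report

$$Z=1-\prod_{v\in Y}(1-p_{vw}),\tag{1}$$

where $p_{vw}$ is the propagation probability from $v$ to $w$. The main theorem of their paper (Theorem 1 of [1]) says that $Z$ has mean $R_w(U)$ and smaller variance than the indicator that $w$ is activated.

The proofs known to us start from an arbitrary cascade in the full network and recover a cascade without $w$ from it. Two examples show where care is needed.

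**Example 1.** Let $u$ be the seed, and let the network consist of the paths $u\to w\to c$ and $u\to a\to b\to c$. If $w$ activates $c$ at step 2, then $b$ never tries $c$. The record of such a cascade need not tell us whether $c$ would have been activated without $w$. The usual remedy is to toss a coin for every edge in advance and replace the cascade by reachability along *live edges* [2].

**Example 2.** Take the path $u\to v\to w$ with seed $u$, $p_{uv}=1/2$ and $p_{vw}=1$. Both $Z$ and the activation indicator are fair coins, so both variances equal $1/4$. The strict inequality stated in [1] therefore needs a hypothesis.

The examples leave two tasks:

- **Mean.** Compare the two networks without describing what happens after $w$ is activated.
- **Variance.** Prove the strict inequality in every instance where it is true.

We handle the first task by summing only over cascades that *miss* $w$. In these cascades $w$ never acts, so the difficulty of Example 1 does not arise. The second task then takes one identity. The hardness and submodularity results of [1] are separate statements, which we neither use nor reprove.

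Section 2 contains the proof and identifies the cases of equality. Section 3 applies the same argument to threshold models. Section 4 compares it with earlier work, and Section 5 concludes.

## 2. ESTIMATING PERSONALIZED INFLUENCE

Table 1 lists the notation, which mostly follows [1].

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $w$, $U$ | Target and seed set, with $w\notin U$ |
| $G_{\overline w}$ | The network $G$ with $w$ and its edges deleted |
| $X$, $Y$ | Random runs from $U$ in $G$ and in $G_{\overline w}$ |
| $\pi(x)$ | Probability of the run $x$ |
| $I$ | The indicator $1_{\{w\in X\}}$ |
| $Z$ | The random function in Eq. (1) |
| $\mathbb E$, $\mathbb D$ | Mean and variance |

### 2.1 Preliminaries

Let $G=(V,E)$ be a finite directed graph with a probability $p_{vu}\in[0,1]$ on each edge $(v,u)$. Put $p_{vu}=0$ for non-edges. Fix $w\in V$ and $U\subseteq V\setminus\{w\}$.

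In the independent cascade (IC) model, the nodes of $U$ are activated at step 0. At step $t+1$, each node $v$ activated at step $t$ makes one attempt on each out-neighbor $u$ that is inactive after step $t$. The attempt succeeds with probability $p_{vu}$, independently of the other attempts. A node becomes active, permanently, when an attempt on it succeeds.

A *run* is a complete record of attempts and outcomes that obeys these rules. There are finitely many runs, some possibly of probability zero. By the definition of the model, a run $x$ has probability

$$\pi(x)=\prod_{\text{successes }(v,u)\text{ in }x}p_{vu}\ \prod_{\text{failures }(v,u)\text{ in }x}(1-p_{vu}).\tag{2}$$

We write $v\in x$ when $v$ is active at the end of $x$. The objective function is $R_w(U)=\mathbb P(w\in X)=\mathbb E[I]$.

### 2.2 The Random Function

We first illustrate the argument on the network used in [1].

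**Example 3.** Let $U=\{1\}$ and $w=3$, with $p_{12}=0.4$, $p_{13}=0.3$, $p_{23}=0.2$, $p_{24}=0.1$, $p_{34}=0.7$ and $p_{43}=0.8$. The network $G_{\overline w}$ has three runs. Adding a failed attempt on $w$ from each active node turns them into the three runs of $G$ that miss $w$, as shown in Table 2.

**Table 2: The runs that miss the target**

| Active nodes of $y$ | $\pi(y)$ | Factor for the failures on $w$ | Probability in $G$ |
|---|---|---|---|
| 1 | 0.6 | $0.7$ | 0.42 |
| 1, 2 | 0.36 | $0.7\times0.8$ | 0.2016 |
| 1, 2, 4 | 0.04 | $0.7\times0.8\times0.2$ | 0.00448 |

The last column sums to $0.62608$, so $R_w(U)=0.37392$. Of the thirteen outcomes tabulated in [1], the ten that reach $w$ are not needed. □

The following two steps are the complete proof for a general network.

**Step 1 (mean).** Let $x$ be a run in $G$ with $w\notin x$. Then $w$ makes no attempts, and each active in-neighbor of $w$ makes exactly one attempt on $w$, which fails. Erase these failures. A failure changes no node's state, so what remains is a run $y$ in $G_{\overline w}$ with the same active nodes.

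Every run $y$ in $G_{\overline w}$ arises from exactly one such $x$: let each active in-neighbor of $w$ fail on $w$ in the step after its own activation. By Eq. (2), $\pi(x)=\pi(y)\prod_{v\in y}(1-p_{vw})$. Summing over the runs gives

$$1-R_w(U)=\sum_{x:\,w\notin x}\pi(x)=\sum_y\pi(y)\prod_{v\in y}(1-p_{vw})=1-\mathbb E[Z].\tag{3}$$

**Step 2 (variance).** Since $I$ and $Z$ have the same mean and $I^2=I$,

$$\mathbb D[I]-\mathbb D[Z]=\mathbb E[I]-\mathbb E[Z^2]=\mathbb E[Z(1-Z)].\tag{4}$$

As $0\le Z\le1$, the right side is nonnegative, and it is positive exactly when $\mathbb P(0<Z<1)>0$. □

We have proved the following.

**THEOREM 1.** *Under the IC model on any finite directed graph, with any edge probabilities in $[0,1]$ and any $U\subseteq V\setminus\{w\}$,*

$$\mathbb E\Big[1-\prod_{v\in Y}(1-p_{vw})\Big]=R_w(U),\qquad \mathbb D\Big[1-\prod_{v\in Y}(1-p_{vw})\Big]\le\mathbb D\big[1_{\{w\in X\}}\big].$$

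*The variances differ by $\mathbb E[Z(1-Z)]$, so the inequality is strict if and only if $\mathbb P(0<Z<1)>0$.*

The last condition is used tacitly at the strict step of the calculation in [1]. Since it is also necessary, Theorem 1 gives the statement of [1] in every instance where that statement holds.

### 2.3 When the Inequality Is Strict

The condition is easy to check in the usual setting. Let $q=\prod_{v\ne w}(1-p_{vw})$. Then $1-Z\ge q$, so Eqs. (3) and (4) give

$$\mathbb D[I]-\mathbb D[Z]\ge q\,R_w(U).$$

Hence the inequality is strict whenever $R_w(U)>0$ and no edge into $w$ has probability one.

In general, the condition can be read from the graph. This is a supplement to Theorem 1 and plays no part in its proof. Call an edge *possible* if its probability is positive, and *certain* if its probability is one. Let $K$ be the set of nodes other than $w$ that have a path of certain edges to $w$.

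**THEOREM 2.** *In the setting of Theorem 1, $\mathbb D[Z]<\mathbb D[I]$ if and only if $U\cap K=\emptyset$ and some path of possible edges leads from $U$ to $w$ while avoiding $K$.*

PROOF. Suppose that a run $y$ in $G_{\overline w}$ has $\pi(y)>0$ and $0<Z<1$. No attempt along a certain edge fails in $y$. If a node of $K$ were active, its certain path would therefore lead to an active $v$ with $p_{vw}=1$, giving $Z=1$. So no active node, and in particular no seed, lies in $K$. Since $Z>0$, some active $v$ has $p_{vw}>0$. Tracing successful attempts back from $v$ to a seed, and appending the edge $(v,w)$, gives the required path.

Conversely, let $U\cap K=\emptyset$ and let $P$ be such a path. Consider the run in $G_{\overline w}$ in which an attempt succeeds exactly when its edge is certain or lies on $P$. This run has positive probability. It activates every node of $P$ before $w$, so $Z>0$. It activates no node of $K$, because $U$ and $P$ avoid $K$, and a certain edge of $G_{\overline w}$ that ends in $K$ also starts in $K$. Thus every active $v$ has $p_{vw}<1$, and $Z<1$. Theorem 1 now applies. □

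## 3. THRESHOLD MODELS

The argument does not depend on the model having a live-edge description. To show this, we apply it to the general threshold model of [2].

Each node $u$ of the finite set $V$ has a nondecreasing function $f_u$ from subsets of $V\setminus\{u\}$ to $[0,1]$. It also has an independent threshold $\theta_u$, uniform on $(0,1]$. The active sets are

$$A_0=U,\qquad A_{t+1}=A_t\cup\{u\notin A_t:\theta_u\le f_u(A_t)\}.$$

Let $X$ be the final active set, and let $Y$ be the final active set of the same process on $V\setminus\{w\}$. As before, $I=1_{\{w\in X\}}$ and $R_w(U)=\mathbb E[I]$.

**THEOREM 3.** *In this model, for any $U\subseteq V\setminus\{w\}$, the random function $Z=f_w(Y)$ satisfies $\mathbb E[Z]=R_w(U)$ and $\mathbb D[I]-\mathbb D[Z]=\mathbb E[Z(1-Z)]\ge0$.*

PROOF. The process stops changing once a set repeats, so only finitely many sequences of active sets can occur. Fix a sequence $U=A_0\subseteq A_1\subseteq\cdots$ with union $S\subseteq V\setminus\{w\}$. Following this sequence imposes one condition on the threshold of each non-seed node. For $u\ne w$, the condition is the same with or without $w$. The only additional condition in the full network is $\theta_w>f_w(S)$, which has probability $1-f_w(S)$. Summing over the sequences gives $1-R_w(U)=\mathbb E[1-f_w(Y)]$. Step 2 applies unchanged. □

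In the linear threshold model, with nonnegative weights $b_{vw}$ summing to at most one, the random function is $Z=\sum_{v\in Y}b_{vw}$.

## 4. RELATED WORK

The random function and its guarantee are due to Guo et al. [1]. Their proof describes a cascade by its live edges and removes $w$ from it. It identifies the distribution of the result with that of $Y$, a fact observed on an example, and then conditions on that result. Our Step 2 is their variance calculation in condensed form, and we claim no new idea for it.

The shortest earlier route that we know combines four ingredients:

1. Cascades are equivalent to reachability in a live-edge graph, as shown by Kempe et al. [2].
2. A live path to $w$ can be taken to be simple, so it avoids $w$ until its last edge.
3. The edges into $w$ are independent of the live edges of $G_{\overline w}$, which identifies $Z$ as a conditional expectation of $I$.
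4. Conditioning preserves the mean and does not increase the variance, which is the Rao–Blackwell principle [3].

Požar and Krész [4, Section 3.1] state the exact formula for the mean and justify it by simple live paths. Chen and Wang [5] use live edges and the law of total variance for a related estimator, which averages over the edges leaving the seeds. Our proof replaces all four ingredients by the correspondence in Step 1 and the line of algebra in Step 2. Independence enters only through Eq. (2), and $X$ and $Y$ are never placed on a common probability space.

Two established ideas lie behind Step 1. The first is the cavity idea from epidemic models: removing a node's ability to transmit does not change its own chance of escaping infection. It is used by Karrer and Newman [6], who work with a transmission network sampled in advance, and by Wilkinson et al. [7]. The second is the product form of the likelihood of a cascade, including the factor for a node that is never activated. This is standard in network inference [8, 9]. Our contribution is limited to observing that this product form yields the guarantee of [1] directly, and to settling the cases of equality.

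## 5. CONCLUSION AND FUTURE WORK

We have derived the guarantee of [1] from the definition of the IC model by summing over the runs that miss the target. On every finite network with a non-seed target, the random function is unbiased and its variance is at most that of the indicator. Theorem 2 says exactly when the variance is smaller. The same summation gives an unbiased estimator with no larger variance for general threshold models.

These results concern one fixed seed set. Greedy selection compares many seed sets, and it would be useful to know how the variance of estimated marginal gains behaves when the simulations share their randomness.
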